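# Compiling Interval Decision Tables: Tight Bounds for Decision Trees and Quasi-Polynomial Horn Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision table in the Decision Model and Notation (DMN) declares a hit policy, which limits how its rules may overlap. We study what this declaration is worth when a table is compiled, for tables whose entries are intervals, which includes all Boolean tables. We prove that every complete any-hit table with $m$ rules has an equivalent decision tree with $m^{O(\log m)}$ leaves, whatever the number of attributes. We also prove that $m^{\Omega(\log m)}$ leaves can be necessary, even under the unique hit policy. The upper bound removes the dependence on the number of variables from the 1989 theorem of Ehrenfeucht and Haussler. Together, the two bounds determine the tree-like resolution complexity of hitting formulas, up to the constant in the exponent. We then add background knowledge, given by a Horn ontology whose premises use only lower bounds on attribute values. Any-hit tables may now need exponential trees. However, every unique-hit table, with or without a default, has a quasi-polynomial encoding in $\textit{DL-Lite}_{horn}$ that preserves the certain outputs under partially known inputs. For any-hit tables with a default, priority tables, and decision requirements graphs, such encodings can require exponential size.

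## 1 Introduction

Decision tables are the core of the *Decision Model and Notation* (DMN) standard (OMG 2016). Each rule of a table places a condition on every input attribute and names an output. A *hit policy* governs overlaps: under *unique hit* no two rules apply to the same input, and under *any hit* rules that apply together must agree. A table is *complete* if some rule applies to every input.

Calvanese et al. (2018) combined such tables, and graphs of tables, with an ontology. They reduced the resulting reasoning tasks to those of an expressive description logic, and obtained an ExpTime upper bound. That bound is dominated by the ontology language, so it says little about the tables. Their article ends by asking how much complexity the decision component itself contributes. It also asks whether decisions can be encoded in a lightweight ontology language, where data complexity is in AC⁰.

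We approach both questions through compilation. We consider *interval tables*, in which each entry is a single value, a comparison, an interval, or the wildcard. Disjunctive entries must first be split into separate rules, and we count rules after this splitting.

The first target is the decision tree. A tree describes the execution of a table by successive tests on single attributes. It also describes a proof by cases that the table is complete. Translating tables into trees is one of the oldest problems about decision tables (Pooch 1974).

For a complete any-hit table with $m$ rules over $d$ Boolean attributes, the theorem of Ehrenfeucht and Haussler (1989) gives a tree of size $2^{O(\log^2 m\,\log d)}$. Jukna et al. (1999) proved the lower bound $2^{\Omega(\log^2 m)}$. For unique-hit tables, the bounds of Filmus et al. (2024) are $2^{O(\log^3 m)}$ and $2^{\Omega(\log^{2-\varepsilon}m)}$, for every $\varepsilon>0$. To the best of our knowledge, both gaps have remained open.

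Our main result closes them. **Without an ontology, the worst-case tree size of complete interval tables is $2^{\Theta(\log^2 m)}$, under both policies.** The upper bounds are $m^{1+\ln m}$ for unique hit and $m^{2+2\ln m}$ for any hit. They hold for ordered domains of any size.

The second target is the description logic $\textit{DL-Lite}_{horn}$. Here the table comes with a Horn ontology whose premises may use lower bounds, but not upper bounds, on attribute values. Every input has a value, which may be only partially known, and the encoding must derive exactly the outputs that are certain. We obtain the following sizes, where $N$ is the size of the specification.

| Decision component | Size of an encoding |
|---|---|
| complete any-hit or unique-hit table | polynomial |
| unique-hit table with a default | $N^{O(\log m)}$ |
| any-hit table with a default, priority table, or graph of tables | $2^{N^{\Omega(1)}}$ in the worst case |

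In the first two rows, completeness and the hit policy need to hold only relative to the ontology. We do not know whether the bound in the second row is tight.

Section 2 illustrates the two problems, and Section 3 fixes the definitions. Section 4 proves the bounds for trees. Section 5 adds background knowledge. Section 6 discusses related work, and Section 7 concludes.

## 2 Case Study

### 2.1 Domain Description

We borrow the port scenario of Calvanese et al. (2018). A clearance table decides whether a ship may enter a port. The following table then assigns a refuel area.

| Rule | Enter | Length | Cargo residuals | Refuel area |
|---|---|---|---|---|
| 1 | n | – | – | none |
| 2 | y | ≤ 350 | – | indoor |
| 3 | y | > 350 | ≤ 0.3 | indoor |
| 4 | y | > 350 | > 0.3 | outdoor |

An ontology lists the ship types, and bounds the physical characteristics of each. The port records the type of a ship and need not measure it.

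### 2.2 Challenges

**Choosing tests.** The refuel table is complete and has unique hit. Testing its attributes from left to right gives a tree with one leaf per rule. This is not always possible. The five Boolean rules

$$(1,0,-),\quad(-,1,0),\quad(0,-,1),\quad(0,0,0),\quad(1,1,1)$$

also form a complete unique-hit table, but every first test cuts one of them in two. The question is how far this fragmentation can accumulate.

**Deciding with partial information.** Suppose that a ship is cleared, its residuals are 0.2, and its length is unknown. Its refuel area is certainly *indoor*, although neither rule 2 nor rule 3 is known to apply. Writing each rule as a Horn axiom loses this conclusion. An exact encoding must recover such case distinctions in a language without disjunction.

## 3 Tables, Trees, and Ontologies

We write $\log$ for the binary logarithm and $\ln$ for the natural one.

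### 3.1 Decision Tables

**Tables.** There are $d$ input attributes, with nonempty linearly ordered domains $D_1,\dots,D_d$. Unordered domains may be ordered arbitrarily. An *input* is an element of $D=D_1\times\dots\times D_d$. A *box* is a product of nonempty intervals, one for each attribute.

An *(interval) table* has $m$ rules, each consisting of a box $r=r_1\times\dots\times r_d$ and an output. A rule *fires* on the inputs in its box. A table

- is *complete* if some rule fires on every input;
- has *unique hit* if at most one rule fires on every input;
- has *any hit* if all rules firing on the same input have the same output.

In a *priority* table, the rules are ordered and the first one that fires gives the output. When no rule fires, the output is a fixed *default*, which may be the value "undefined". A *decision requirements graph* (DRG) is an acyclic composition of tables.

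**Trees.** A *cut* of an attribute is a nonempty, proper, upward-closed subset of its domain. Each interval is delimited by at most two cuts, and the cuts so obtained from the entries are the *cuts of the table*.

A *decision tree* is a finite binary tree. Each inner node tests whether one attribute lies in a cut, and each leaf carries an output. The *size* of a tree is its number of leaves.

### 3.2 Horn Ontologies

**Syntax.** Fix a finite set of cuts that includes those of the table. For each cut $c$ there are two concept names. The *lower bound* $L_c$ says that the attribute lies in $c$, and the *upper bound* $U_c$ says that it does not.

A *basic concept* is a concept name or has the form $\exists R$, with $R$ a role or an inverse role. A $\textit{DL-Lite}_{horn}$ TBox is a finite set of inclusions

$$B_1\sqcap\dots\sqcap B_k\sqsubseteq B\qquad(k\ge0),$$

where the $B_i$ are basic concepts and $B$ is a basic concept or $\bot$ (Artale et al. 2009). A *Horn ontology* $T$ is such a TBox with no upper bound on a left-hand side.

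An ABox contains concept and role assertions, and may assert bounds of both kinds. An exact value is represented by the bounds it satisfies. The inclusions from a ship type to the bounds on its length, draft, and capacity form a Horn ontology. An axiom saying that the listed types cover all ships is not Horn.

**Semantics.** In a model, every object has a value for every input attribute, and the bounds are interpreted by these values. Thus values may be unknown, but they are never absent. We assume that $T$ has a model.

An input is *permitted* if some object has it in some model of $T$. Completeness and the hit policies *relative to $T$* quantify over permitted inputs only. For an ABox $A$ consistent with $T$, an output is *certain* for an individual $o$ if the decision gives it to $o$ in every model of $T$ and $A$.

**Types.** Let $H$ extend $T$ with:

- $L_c\sqsubseteq L_{c'}$, for cuts $c\subseteq c'$ of the same attribute;
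- $L_c\sqcap U_c\sqsubseteq\bot$, for every cut $c$;
- $\exists R\sqsubseteq\bot$, for every role or inverse role that is empty in all models of $T$.

The last group is found in polynomial time, by repeatedly declaring a role empty when its domain or its range is propositionally inconsistent.

We read $H$ as a set of propositional Horn clauses. For a set $S$ of basic concepts, let $\mathrm{cl}(S)$ be its closure under $H$, where $\bot$ is treated as one more symbol that may be derived. A *type* is a closed set that does not contain $\bot$.

An input *matches* a type $X$ if it satisfies exactly the lower bounds in $X$. The cuts of each attribute form a strict chain, so every type is matched by some input. The next lemma is the usual locality property of *DL-Lite*.

**Lemma 1.** Let $A$ be consistent with $T$, and let $S$ be the set of basic concepts that $A$ asserts of $o$, including those due to role assertions. In every model, the basic concepts of $o$ form a type containing $S$. Conversely, let $X\supseteq S$ be a type and let $x$ match it. Then in some model $o$ has the input $x$ and, apart from upper bounds, exactly the basic concepts in $X$.

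*Proof.* The first claim holds because $T$ entails $H$.

For the second, add to $X$ every $U_c$ with $L_c\notin X$. This is still a type, since upper bounds occur in no premise of $T$. Take any model of $T$ and $A$, and make the object named $o$ anonymous. Give the name $o$ to a new object with the input $x$, the concept names in $X$, and the role edges that $A$ requires.

For each $\exists R\in X$, some model of $T$ has an instance of $\exists R^-$. Add a disjoint copy of that model, and link $o$ to this instance by $R$. The new object has type $X$. No other object changes its basic concepts, so all inclusions hold. ∎

For a rule $r$, let $P_r$ be the set of lower bounds given by the left ends of its entries. Let $N_r$ be the set of lower bounds that their right ends exclude. Both sets have at most $d$ elements. The rule fires on the inputs matching a type $X$ exactly when

$$P_r\subseteq X\quad\text{and}\quad N_r\cap X=\emptyset .$$

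In this case we say that $r$ *fires on* $X$.

## 4 From Tables to Trees

There is no ontology in this section.

### 4.1 The Upper Bound

**Theorem 1.** Every complete any-hit interval table with $m$ rules has an equivalent decision tree of size at most $m^{2+2\ln m}$. If the table has unique hit, a tree of size at most $m^{1+\ln m}$ identifies the rule that fires.

The proof shows that some attribute can always be split within a fixed budget of leaves. If none could, each attribute would yield a probability distribution on its values. Under the product of these distributions, the rules would be too small to cover all inputs. The distributions come from the following lemma.

**Lemma 2.** Let $J$ be a finite nonempty linear order. Let $w$ assign nonnegative weights to its nonempty intervals, with $w(I)\le w(I')$ whenever $I\subseteq I'$. Suppose that every partition of $J$ into intervals has total weight at least 1. Then there is a probability distribution $\nu$ on $J$ with $\nu(I)\le w(I)$ for every nonempty interval $I$.

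*Proof.* Write $J=\{1,\dots,t\}$. Let $F(j)$ be the least weight of a partition of $\{1,\dots,j\}$ into intervals, and let $F(0)=0$.

Deleting the last element from a partition does not increase its weight, so $F$ is nondecreasing. By assumption, $F(t)\ge1$. Hence

$$\nu(j)=\frac{F(j)-F(j-1)}{F(t)}$$

is a probability distribution. Appending $[a,b]$ to an optimal partition of $\{1,\dots,a-1\}$ gives $F(b)\le F(a-1)+w([a,b])$. Therefore $\nu([a,b])\le w([a,b])$. ∎

**The load of a box.** The cuts of the table divide each domain into finitely many intervals. We contract each of these to a point, and so assume that all domains are finite.

A rule is *live* in a box $Q$ if it meets $Q$. Let $n(Q)$ be the number of live rules. By completeness, $n(Q)\ge1$. We define the *load* $\Phi(Q)$ as follows.

- For the unique-hit statement, $\Phi(Q)=n(Q)$.
- For the any-hit statement, $\Phi(Q)=1+p(Q)$, where $p(Q)$ counts the unordered pairs of live rules with different outputs.

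In both cases $\Phi$ is at least 1 and is monotone under inclusion. If $\Phi(Q)=1$, then the rule, respectively the output, is the same throughout $Q$.

If $\Phi(Q)>1$, then

$$2\le n(Q)\le\Phi(Q).\tag{1}$$

For any hit, this holds because the pairs counted by $p(Q)$ form a connected graph on the live rules.

For a nonempty interval $I\subseteq Q_i$, let $Q[i,I]$ be the box obtained from $Q$ by replacing its $i$-th side with $I$. Every live rule $r$ satisfies

$$\sum_{i=1}^d\Big(\Phi(Q)-\Phi\big(Q[i,\,r_i\cap Q_i]\big)\Big)\ \ge\ \Phi(Q)-1.\tag{2}$$

To see this, note that a rule $s$ disjoint from $r$ has $s_i\cap r_i=\emptyset$ for some $i$. It is then not live in $Q[i,r_i\cap Q_i]$. Under unique hit, this applies to each of the other $n(Q)-1$ live rules. Under any hit, each of the $p(Q)$ pairs has a member whose output differs from that of $r$, and this member is disjoint from $r$.

**Lemma 3.** Let $K\ge1+\ln m$. If $\Phi(Q)>1$, then some side $Q_i$ has a partition into intervals $I_1,\dots,I_t$, with $t\ge2$, such that

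$$\sum_{j=1}^t\Phi\big(Q[i,I_j]\big)^K\le\Phi(Q)^K.\tag{3}$$

*Proof.* Suppose not. For each attribute $i$, put

$$w_i(I)=\left(\frac{\Phi(Q[i,I])}{\Phi(Q)}\right)^{K}.$$

The partition of $Q_i$ with one part has weight 1, and every other partition has weight greater than 1. Lemma 2 gives a distribution $\nu_i$ on $Q_i$ with $\nu_i(I)\le w_i(I)$. Let $\nu=\nu_1\times\dots\times\nu_d$, and write $n=n(Q)$.

Fix a live rule $r$, and put $\kappa_i=1-\Phi(Q[i,r_i\cap Q_i])/\Phi(Q)$. By (2) and (1),

$$\sum_i\kappa_i\ \ge\ 1-\frac1{\Phi(Q)}\ \ge\ 1-\frac1n .$$

It follows that

$$\nu(r\cap Q)=\prod_i\nu_i(r_i\cap Q_i)\le\prod_i(1-\kappa_i)^K\le e^{-K(1-1/n)}.$$

Since $2\le n\le m$, we have $1+\ln n<n$, and so

$$K\Big(1-\frac1n\Big)\ \ge\ \ln n+1-\frac{1+\ln n}{n}\ >\ \ln n .$$

Each of the $n$ live rules therefore has probability less than $1/n$. They cannot cover $Q$, which contradicts completeness. ∎

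*Proof of Theorem 1.* Take $K=1+\ln m$. We show by induction on the cardinality of $Q$ that a tree of size at most $\Phi(Q)^K$ is correct on $Q$.

If $\Phi(Q)=1$, one leaf suffices. Otherwise, take the partition from Lemma 3. Use $t-1$ inner nodes to find the interval that contains attribute $i$, and attach the trees for the smaller boxes $Q[i,I_j]$. By (3), there are at most $\Phi(Q)^K$ leaves in total.

Finally, $\Phi(D)=m$ for unique hit, and $\Phi(D)\le1+\binom m2\le m^2$ for any hit. ∎

The proof is constructive. If $K$ is rounded up to an integer, a partition satisfying (3) can be found in polynomial time by dynamic programming along each attribute.

### 4.2 The Lower Bound

Under unique hit, the rules already partition the inputs, as the leaves of a tree do. Nevertheless, the exponent in Theorem 1 has the right order.

**Theorem 2.** For every $k\ge1$ there is a complete unique-hit table with Boolean attributes, two outputs, and at most $2^{32k}$ rules, for which every equivalent decision tree has size at least $2^{k^2}$.

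*Proof.* The table locates the crossing of two monotone staircases. A rule describes only the crossing, whereas a tree also records what it saw while searching for it.

*The decision.* Put $s=2^k$, $w=3^{k+1}$ and $h=2^k(ks+1)$. For each point $(x,y)$ of the grid $\{1,\dots,w\}\times\{1,\dots,h\}$ there are two attributes, $a_{x,y}$ and $b_{x,y}$. With $\min\emptyset=\infty$, define

$$\alpha(x)=\min\{y: a_{x',y}=1\text{ for some }x'\ge x\},$$

$$\beta(x)=\min\{y: b_{x',y}=1\text{ for some }x'\le x\}.$$

The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Hence $\{x:\alpha(x)<\beta(x)\}=\{1,\dots,c\}$ for a unique $c\in\{0,\dots,w\}$, which we call the *crossing*. The output is $c\bmod2$.

*The table.* List the attributes $a_{x',y}$ with $x'\ge x$ by increasing $y$, breaking ties by $x'$. The *witness* of $\alpha(x)$ is the first attribute in this list with value 1, or "none" if there is no such attribute. Define the witness of $\beta(x)$ in the same way.

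A witness determines the corresponding value of $\alpha$ or $\beta$. Having a given witness is a conjunction of conditions on single attributes: all earlier attributes in the list are 0, and the witness, if there is one, is 1.

The *signature* of an input consists of $c$ and the witnesses of $\alpha$ and $\beta$ at $c$ and $c+1$, omitting positions outside the grid. For every signature that occurs, we create the rule that conjoins its witness conditions and outputs $c\bmod2$.

Every input fires the rule of its own signature. Conversely, an input firing a rule has the prescribed values of $\alpha$ and $\beta$ at $c$ and $c+1$. By monotonicity its crossing is $c$, so it has the signature of that rule. The table is thus complete and has unique hit.

Since $w\le9^k$ and $h\le8^k$, the number of rules is at most

$$(w+1)(wh+1)^4\le2^{4k}\cdot2^{28k}=2^{32k}.$$

*A family of paths.* Consider an equivalent tree. We may assume that no path tests an attribute twice. For each $(t_1,\dots,t_k)\in\{1,\dots,s\}^k$ we describe a path, by answering the tests in $k$ rounds.

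We maintain nested rectangles $W_0\supset W_1\supset\cdots$, where $W_0$ is the whole grid. In round $j$, divide $W_{j-1}$ into six equal parts, using left, middle and right thirds, and bottom and top halves. An attribute is *eligible* in this round if its point lies in $W_{j-1}$, unless it is an $a$-attribute in the bottom right part or a $b$-attribute in the bottom left part.

We answer 1 to the $t_j$-th eligible attribute tested in this round, and 0 to all other tests. The answer 1 ends the round and determines $W_j$ as follows.

| The attribute answered 1 is | $W_j$ is |
|---|---|
| in the top half | the bottom middle part |
| an $a$-attribute in the bottom half | the top right part |
| a $b$-attribute in the bottom half | the top left part |

All attributes in each of these three parts are eligible in round $j$.

*No leaf is reached during a round.* Consider a moment in round $j$ before the answer 1 is given, and let $W$ be the bottom middle part of $W_{j-1}$. It has three properties.

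1. Every attribute answered 1 so far lies higher than all rows of $W$, or is an $a$-attribute to the left of all columns of $W$, or is a $b$-attribute to the right of all of them. Indeed, the answer 1 of a round $i<j$ has this property relative to $W_i$, and $W\subseteq W_i$.
2. At most $ks$ attributes in $W$ have been tested. They were eligible in every round so far, and each round tests at most $s$ eligible attributes.
3. $W$ has width at least $w/3^k=3$ and height at least $h/2^k=ks+1$.

So some row $y$ of $W$ contains no tested attribute. Choose consecutive columns $x$ and $x+1$ of $W$. Set $a_{x,y}=b_{x+1,y}=1$, and set all other untested attributes to 0. By property 1,

$$\alpha(x)=y<\beta(x)\qquad\text{and}\qquad\alpha(x+1)>y=\beta(x+1).$$

The crossing of this input is $x$. As $W$ has at least three columns, $x$ can have either parity. Both outputs are still possible, so the current node is not a leaf.

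*Counting.* The tree is finite, so every sequence $(t_1,\dots,t_k)$ completes all its rounds. Suppose two sequences first differ at $j$, with $t_j<t'_j$. Their paths agree until the $t_j$-th eligible test of round $j$, which they answer differently. The tree therefore has at least $s^k=2^{k^2}$ leaves. ∎

### 4.3 Consequences

**Boolean functions.** The terms of a DNF and the negated clauses of a CNF for the same function form a complete any-hit table. The proof of Theorem 1 gives the following bound.

**Corollary 1.** A Boolean function with a DNF of $a$ terms and a CNF of $b$ clauses has a decision tree of size at most $(ab+1)^{1+\ln(a+b)}$.

**Proofs by cases.** A CNF is a *hitting formula* if every two of its clauses contain complementary literals. Negating the clauses of an unsatisfiable hitting formula gives a complete unique-hit table, and conversely. The least number of leaves in a tree-like resolution refutation is the least size of a decision tree that finds a falsified clause. Such a tree identifies the firing rule, and hence also the output.

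**Corollary 2.** Every unsatisfiable hitting formula with $m$ clauses has a tree-like resolution refutation with at most $m^{1+\ln m}$ leaves. In the worst case, $m^{\Omega(\log m)}$ leaves are necessary.

This is the cost of verifying completeness by branching on attributes without reusing lemmas. Adding up the volumes of the rules, in contrast, takes polynomial time (Iwama 1989).

**Changing the hit policy.** The leaves of a tree form a complete unique-hit table. The lower bound in the next corollary is essentially that of Jukna et al. (1999), and we include a short proof.

**Corollary 3.** Converting a complete any-hit interval table with $m$ rules into an equivalent complete unique-hit interval table takes $m^{\Theta(\log m)}$ rules in the worst case.

*Proof.* The upper bound follows from Theorem 1.

For the lower bound, let $g_0$ be a variable, and let $g_{j+1}=(g_j\vee g_j)\wedge(g_j\vee g_j)$, using four copies on disjoint variables. Replace each of the $4^j$ variables of $g_j$ by the exclusive or of two attributes. The resulting function has a complete any-hit table with $a_j$ positive and $b_j$ negative rules, where $a_0=b_0=2$, $a_{j+1}=4a_j^2$ and $b_{j+1}=2b_j^2$. Hence $a_j+b_j\le8^{2^j}$.

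By induction, $g_j$ has an odd number of satisfying assignments. So every complete unique-hit table for $g_j$ has a rule that fixes all variables. This remains true if some variables are negated.

Now take a complete unique-hit table for the composed function. In each pair of attributes, choose one at random and give it a random value. What remains is a table for $g_j$, up to negations. Some rule must therefore be consistent with the chosen values and fix all remaining attributes. For a given rule this has probability at most $1/2$ per pair, independently. There are thus at least $2^{4^j}$ rules. ∎

## 5 Compiling in the Presence of Background Knowledge

### 5.1 Decision Trees

Under an ontology, a tree has to be correct only on permitted inputs.

**Example 1.** The ship ontology of Section 2 is a catalogue: it lists $t$ types and assigns a box to each. Suppose that a table is complete and has any hit on each of these boxes. We can ask for the type first, and then apply Theorem 1 within its box. This gives at most $t\cdot m^{2+2\ln m}$ leaves. Attributes that do not affect the output within a box can be fixed arbitrarily, so they are never tested.

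This does not extend to Horn ontologies in general.

**Theorem 3.** For every $n\ge2$ there are a Horn ontology $T$ and a Boolean table, both of size polynomial in $n$, such that the table is complete and has any hit relative to $T$, and every tree that is correct on the permitted inputs has size at least $2^n$.

*Proof.* Arrange the attributes in a matrix with $n$ rows and $n+1$ columns. The ontology forbids two different rows from each containing two 1s. This takes polynomially many inclusions with four premises and conclusion $\bot$. The table has the following rules.

- For each row, output *yes* if that row contains only 1s.
- For each column, output *no* if that column contains only 0s.
- For each ordered triple of distinct positions in one row, output *no* if their values are $1,1,0$.

If no row has two 1s, then some column contains only 0s. Otherwise a rule of the first or third kind fires. So the table is complete.

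A row of 1s excludes all rules of the second kind, and all rules of the third kind for the same row. Through the ontology, it also excludes those for the other rows. So the table has any hit relative to $T$.

Take a correct tree with no repeated tests, and a vector $z\in\{0,1\}^n$. Answer the first test in row $i$ with $z_i$, and all later tests in that row with 0. While some row is untested, we may fill it with 0s or with 1s, and set all other untested attributes to 0. Both inputs are permitted, and their outputs differ. Every such path therefore tests all rows, and different vectors $z$ lead to different leaves. ∎

### 5.2 Reasoning with Unique-Hit Tables

A rule table together with a Horn ontology raises three of the reasoning tasks of Calvanese et al. (2018).

- *Completeness:* does some rule fire on every permitted input?
- *Output determinability:* does some rule fire on every object satisfying a given template? We take templates to be conjunctions of basic concepts.
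- *I/O relationship:* is a given output certain for a given individual?

By Lemma 1, all three lead to the following question, apart from the easier case of the default output.

*Input:* A set $\mathcal R$ of at most $m$ rules, and a set $S$ of basic concepts.

*Question:* Does $\mathcal R$ *cover* $S$, that is, does some rule of $\mathcal R$ fire on every type containing $S$?

Under unique hit, it suffices to examine few types. A *probe* for $\mathcal R$ is a union of at most $\log(m+1)$ sets of the form $P_r\cup\{B\}$, with $r\in\mathcal R$ and $B\in N_r$. The empty set is a probe, and there are at most $(md+1)^{\log(m+1)}$ probes.

A rule $r$ *survives* a probe $Y$ if $\mathrm{cl}(Y\cup P_r)$ contains neither $\bot$ nor an element of $N_r$. Neither probes nor survival depend on $S$.

**Lemma 4.** Suppose that no two rules of $\mathcal R$ fire on the same type. Then $\mathcal R$ covers $S$ if and only if, for every probe $Y$,

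$$\bot\in\mathrm{cl}(S\cup Y),\quad\text{or}\quad P_r\subseteq\mathrm{cl}(S\cup Y)\text{ for some }r\in\mathcal R\text{ that survives }Y.\tag{4}$$

*Proof.* Suppose that $\mathcal R$ covers $S$ and that $\bot\notin\mathrm{cl}(S\cup Y)$. Some $r\in\mathcal R$ fires on the type $\mathrm{cl}(S\cup Y)$. This type contains $\mathrm{cl}(Y\cup P_r)$ and avoids $N_r$, so $r$ survives $Y$.

Conversely, let $X\supseteq S$ be a type on which no rule of $\mathcal R$ fires. Call $r\in\mathcal R$ *active* if $P_r\subseteq X$. Each active rule has $N_r\cap X\neq\emptyset$.

Say that $r'$ *defeats* $r$ if $\mathrm{cl}(P_r\cup P_{r'})$ meets $N_r$. For two distinct active rules, this closure lies within $X$ and is therefore a type. They cannot both fire on it, so one of them defeats the other.

Start with $Y=\emptyset$ and with the set $V$ of all active rules. While $V$ is nonempty, choose $r'\in V$ that defeats at least $(|V|-1)/2$ other rules of $V$. Such a rule exists by averaging. Add $P_{r'}$ and one element of $N_{r'}\cap X$ to $Y$. Remove from $V$ both $r'$ and the rules it defeats.

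Each step at least halves $|V|+1$, so the final set $Y$ is a probe. It is contained in $X$, and no active rule survives it.

Now $\mathrm{cl}(S\cup Y)\subseteq X$. This closure does not contain $\bot$, and it contains $P_r$ only for active rules $r$. So (4) fails. ∎

Let $N$ be the total size of the table, the ontology, and the set of cuts, together with the ABox or template when there is one. We assume $m\ge2$.

**Corollary 4.** For an interval table that has unique hit relative to a Horn ontology, completeness, output determinability for conjunctions of basic concepts, and the I/O relationship are decidable in time $N^{O(\log m)}$.

*Proof.* For the first two tasks, apply Lemma 4 to all rules, with $S$ empty or equal to the template. For an output other than the default, apply it to the rules with that output.

The default is certain exactly when no rule with another output fires on a type containing $S$. A rule $r$ fires on such a type if and only if $\mathrm{cl}(S\cup P_r)$ avoids $N_r\cup\{\bot\}$. All closures are computable in polynomial time. ∎

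These problems are thus not coNP-hard unless NP has quasi-polynomial algorithms. Under any hit, completeness is coNP-hard even without an ontology, since the terms of any DNF can serve as rules with a common output.

### 5.3 Encoding Tables in DL-Lite

An *encoding* of a decision and a Horn ontology $T$ is a $\textit{DL-Lite}_{horn}$ TBox $T'$ with a fresh concept name $\mathit{Out}_v$ for each output $v$. It may use further fresh symbols. It is read under the ordinary semantics, so the bounds are plain concept names. For every ABox $A$ over the original signature that is consistent with $T$, and every individual $o$, we require

$$T',A\models\mathit{Out}_v(o)\quad\text{if and only if}\quad v\text{ is certain for }o.$$

An encoding turns the I/O relationship into instance checking in $\textit{DL-Lite}_{horn}$, which is in AC⁰ in data complexity (Artale et al. 2009). Lemma 4 is useful here because condition (4) is monotone in $S$, whereas the firing of a rule is not.

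**Theorem 4.** Let $T$ be a Horn ontology, and consider an interval table with $m$ rules.

1. If the table is complete and has any hit relative to $T$, there is an encoding of size polynomial in $N$.
2. If the table has unique hit relative to $T$, there is an encoding of size $N^{O(\log m)}$, whether or not the table is complete.

The encodings can be computed within the same bounds.

*Proof.* We start from $H$ and add three groups of inclusions.

*Encoding of assumptions.* For each set $Y$ used below, introduce a fresh name $B^Y$ for every basic concept $B$, and a fresh name $\bot^Y$. Add $B\sqsubseteq B^Y$ for every basic concept $B$, and $\top\sqsubseteq B^Y$ for $B\in Y$. Add also a copy of $H$ in which every basic concept, and $\bot$, carries the superscript $Y$. From a consistent set $S$, these inclusions derive $B^Y$ exactly when $B\in\mathrm{cl}(S\cup Y)$, including the case $B=\bot$.

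*Encoding of excluded rules.* For each rule $r$ and each $B\in N_r\cup\{\bot\}$, add $B^{P_r}\sqsubseteq\mathit{Excl}_r$. Then $\mathit{Excl}_r$ is derived exactly when $r$ fires on no type containing $S$.

For an output $v$, consider the inclusion that derives $\mathit{Out}_v$ from the conjunction of $\mathit{Excl}_r$ over all rules with another output. In case 1 we add it for every $v$, which finishes the construction. In case 2 we add it for the default only.

*Encoding of coverage.* In case 2, let $v$ be an output other than the default, and let $\mathcal R$ be the set of its rules. For each probe $Y$, add $\bot^Y\sqsubseteq\mathit{Pass}_{v,Y}$. For each $r\in\mathcal R$ surviving $Y$, derive $\mathit{Pass}_{v,Y}$ also from the conjunction of the names $B^Y$ with $B\in P_r$. Finally, derive $\mathit{Out}_v$ from the conjunction of all $\mathit{Pass}_{v,Y}$. By Lemma 4, $\mathit{Out}_v$ is derived exactly when $\mathcal R$ covers $S$.

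All added inclusions have fresh concept names on the right. They therefore make no ABox inconsistent and no further role empty. By Lemma 1, applied to $T'$ with no cuts, entailment of $\mathit{Out}_v(o)$ coincides with propositional derivation from the concepts asserted of $o$. By the same lemma applied to $T$, the derived outputs are exactly the certain ones.

Each set $Y$ contributes polynomial size. Case 1 uses at most $m$ such sets, and case 2 uses at most $m+m(md+1)^{\log(m+1)}$. ∎

**Example 2.** In the refuel table, let $E$, $G$ and $C$ be the lower bounds "Enter is y", "Length > 350" and "Residuals > 0.3". The rules for *indoor* have $P_2=\{E\}$, $N_2=\{G\}$, $P_3=\{E,G\}$ and $N_3=\{C\}$.

For these two rules there are three probes. The empty probe requires $E$ to be derived. The probe $\{E,G\}$ is always passed. No rule survives $\{E,G,C\}$, so this probe must be inconsistent with the data. The cleared ship with residuals 0.2 passes all three.

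The remaining cases have no small encodings. The proof uses the known connection between Horn propagation and monotone circuits (Bessiere et al. 2009).

**Theorem 5.** Even for the empty ontology and Boolean attributes, encodings require size $2^{N^{\Omega(1)}}$ in the worst case for each of the following: any-hit tables with a default, complete priority tables, and DRGs of complete unique-hit tables.

*Proof.* Alon and Boppana (1987) proved that, for a suitable $k=k(n)$, monotone circuits detecting a $k$-clique in an $n$-vertex graph have size $2^{\Omega((n/\log n)^{1/3})}$.

Take an attribute $e_{uv}$ for each pair of vertices, and an attribute $y_{i,u}$ for each $i\le k$ and each vertex $u$. The default is *yes*. The rules all output *no*, and their conditions are:

- $y_{i,u}=0$ for all $u$, with one rule for each $i$;
- $y_{i,u}=y_{j,u}=1$, for $i\ne j$;
- $y_{i,u}=y_{j,v}=1$ and $e_{uv}=0$, for $i\ne j$ and $u\ne v$.

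Consider an ABox that only asserts $e_{uv}=0$ of one individual, for some of the pairs. The output *no* is certain exactly when the remaining pairs contain no $k$-clique.

By Lemma 1, an encoding of size $s$ computes this function by propositional Horn derivation. Unrolling the derivation gives a monotone circuit of size $O(s^2)$, whose inputs mark the non-edges. Exchanging conjunction with disjunction, and 0 with 1, gives a monotone circuit for $k$-clique. The table has size polynomial in $n$, so the bound follows.

The same decision is computed by a complete priority table with a last rule for the default. It is also computed by a polynomial-size DRG whose tables are the truth tables of Boolean gates. ∎

## 6 Related Work

Calvanese et al. (2016) view DMN rules as boxes, and give algorithms that find overlapping and missing rules. The combination with ontologies, the reasoning tasks, and the question about lightweight encodings are due to Calvanese et al. (2018). Their setting also allows disjunctive entries, undefined inputs, and assertions about outputs, which we do not treat.

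The closest predecessor of Theorem 1 is the argument of Ehrenfeucht and Haussler (1989). It uses the uniform distribution to find a short rule, and from this a frequent literal. Fredman and Khachiyan (1996) use the same idea for monotone dualization. A frequent literal guarantees progress in only one branch, which is the source of the factor $\log d$. Our proof retains the observation that some rule must be large. Its new ingredient is to build the distribution from the progress made in all branches of every possible split. Inequalities of the form (3), and their reading as probabilities, are standard in the analysis of branching algorithms (Kullmann 2009). Lemma 2 is shortest-path duality.

Nearly quadratic separations between partitions and decision trees were obtained by Ambainis et al. (2016), building on Göös et al. (2018). Filmus et al. (2024) derive their lower bound for hitting formulas from such separations. Pabbaraju (2026) gives an optimal quadratic separation for unambiguous DNFs, which partition only the positive inputs. These constructions keep the rules short. Theorem 2 uses few but long rules, and concerns size only. Its counting of paths is in the spirit of the asymmetric games of Beyersdorff et al. (2013). Its rules, which name a few present items and exclude many others, resemble the bases of violator spaces (Gärtner et al. 2008).

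The halving step in Lemma 4 follows the idea of Aho et al. (1983) for disjoint rectangles. We apply it to conflicts that appear only after Horn closure, and extract a monotone condition. Lower bounds through monotone circuits are known for constraint decompositions (Bessiere et al. 2009) and for circuits with unknown inputs (Ikenmeyer et al. 2019). Theorem 5 is an application of that method.

## 7 Conclusions

We have determined, up to the constant in the exponent, the worst-case cost of translating a complete interval table into a decision tree. It is $m^{\Theta(\log m)}$ under both the unique and the any hit policy, regardless of the number of attributes. The same bound governs tree-like resolution of hitting formulas, and the conversion from any hit to unique hit.

Under Horn ontologies, the two policies behave differently. Unique hit gives quasi-polynomial reasoning and quasi-polynomial encodings in $\textit{DL-Lite}_{horn}$, even with a default. Any hit with a default can force exponential encodings.

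Three questions are left open. First, we have no superpolynomial lower bound matching Corollary 4 or the second part of Theorem 4. Second, we do not know whether tables that are complete and have unique hit relative to a Horn ontology always have quasi-polynomial trees. Third, Corollary 2 concerns tree-like proofs, and does not settle whether hitting formulas have polynomial refutations in general resolution (Peitl and Szeider 2023).
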